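# Imprecise Risk Tolerance in Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mean–variance bandits, a learner pays for the variability that its own exploration adds to the rewards. This exploration risk raises the worst-case regret from $n^{-1/2}$ to $n^{-1/3}$. The hard instances, however, are tuned to an exactly specified risk tolerance. We ask what remains of the difficulty when every risk tolerance in an interval of length $\varepsilon$ is acceptable, so that the learner only has to reach a prescribed arc of the efficient frontier. With $K$ arms and $n$ rounds, we prove that the minimax regret is, up to logarithmic factors,

$$\sqrt{\frac Kn}+\min\left\{\Big(\frac Kn\Big)^{1/3},\ \frac1\varepsilon\Big(\frac Kn\Big)^{2/3},\ \frac{K^2}{n\varepsilon^2}\right\}.$$

A polynomially small imprecision therefore restores the risk-neutral rate. We also determine the rate when the tolerance is drawn at random from the interval and imposed on the learner.

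## 1 Introduction

Sani, Lazaric and Munos [13] brought the mean–variance criterion of Markowitz [11] to multi-armed bandits. Their learner is scored by the empirical variance of its rewards minus $\rho$ times their empirical mean, where $\rho$ is a coefficient of risk tolerance. Pulling arms with different means creates variance even when each of those arms is optimal. They called this cost the *exploration risk*. It gives their algorithm *MV-LCB* a constant worst-case regret, while their explore-then-commit algorithm *ExpExp* achieves $O(K/n^{1/3})$.

The difficult case consists of arms with distant means that are nearly tied *at the given $\rho$*. Yet few decision makers could state their risk tolerance exactly. An investor who accepts $\rho=0.50$ will usually accept $\rho=0.51$. The sensitivity experiments of [13, Appendix D.2] suggest a criterion suited to this situation, since they plot the mean and standard deviation of the learner against the efficient frontier of the arms. We are led to ask: *how precisely must the risk tolerance be specified before risk aversion makes learning harder?*

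To our knowledge, the regret analyses that followed [13] all treat $\rho$ as exact. Vakili and Zhao [16] proved that the exponent $1/3$ cannot be improved. Logarithmic bounds depending on the gaps were obtained for confidence-bound algorithms [16, 10], for Thompson sampling [17], and for more general criteria [7]. These bounds deteriorate near ties. Multi-objective bandits [8, 3] do measure the distance to a Pareto front, but arm by arm, so no exploration risk arises. The principle that perturbing an objective breaks ties is classical. It underlies the isolation lemma [12] and smoothed analysis [14, 5], and it motivates our first result. Here, however, ties are resolved by pulls whose cost depends on the arm that the learner eventually settles on.

In this paper we answer the question for all $K$, $n$ and $\varepsilon$, up to logarithmic factors. Section 2 defines the regret with respect to an arc of the frontier. Section 3 gives an elimination algorithm which, on every instance, has the risk-neutral rate for most values of $\rho$. Section 4 lets the algorithm choose $\rho$ as it learns. Section 5 proves matching lower bounds. Sections 6 and 7 discuss the results and open questions. The proofs are in the appendix.

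## 2 Mean–Variance Bandits with an Interval of Tolerances

There are $K$ independent arms and a known horizon $n$, with $2\le K\le n$. Arm $i$ has a distribution $\nu_i$ on $[0,1]$, with mean $\mu_i$ and variance $\sigma_i^2$. In round $t$ the learner pulls an arm $I_t$ and observes a fresh sample $Z_t\sim\nu_{I_t}$. Algorithms may be randomized. We write $p_i$ for the fraction of the $n$ rounds spent on arm $i$, and $\bar\mu=\sum_ip_i\mu_i$. The letters $C,c$ denote positive absolute constants, and $\Lambda=\log(2n)$.

**Definition 1.** The mean–variance and the gap of arm $i$ at tolerance $\rho$ are

$$\mathrm{MV}_i^\rho=\sigma_i^2-\rho\mu_i,\qquad \Delta_i(\rho)=\mathrm{MV}_i^\rho-\min_j\mathrm{MV}_j^\rho .$$

Following [13], the regret $\mathcal R_n^\rho$ is the empirical mean–variance of $Z_1,\dots,Z_n$ minus that of $n$ samples from an arm that is optimal at $\rho$. As in that paper, we carry out the analysis on a pseudo-regret.

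**Definition 2.** The pseudo-regret at tolerance $\rho$ is

$$\widetilde{\mathcal R}_n^\rho=\sum_ip_i\Delta_i(\rho)+\sum_ip_i(\mu_i-\bar\mu)^2. \tag{1}$$

This is the mean–variance of the mixture $\sum_ip_i\nu_i$ minus that of the best arm. Its second term is the exploration risk, which does not depend on $\rho$. The definition in [13] multiplies that term by 4, which affects only constants.

**Lemma 1.** *For every algorithm,*

$$\mathbb E\sup_{\rho\in[0,1]}\big|\mathcal R_n^\rho-\widetilde{\mathcal R}_n^\rho\big|\le5\sqrt{\log(2K)/n}.$$

Now suppose that the learner is given an interval $I=[\rho_-,\rho_+]\subseteq[0,1]$ of acceptable tolerances, of length $\varepsilon$.

**Definition 3.** The frontier regret is $\widetilde{\mathcal R}_n^I=\min_{\rho\in I}\widetilde{\mathcal R}_n^\rho$.

Plot the arms in the (mean, variance) plane and draw the supporting lines of their convex hull from below, with slopes in $I$. The frontier regret is the height of the learner's mixture above the upper envelope of these lines. For $\varepsilon=0$ we recover the problem of [13].

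Our algorithms announce a tolerance $\hat\rho\in I$ at which their regret is small. Our lower bound holds even if $\rho$ is selected in hindsight with knowledge of the instance. We use the notation

$$\beta=(K/n)^{1/3},\qquad \Psi=\min\Big\{\beta,\ \frac{\beta^2}{\varepsilon},\ \frac{K^2}{n\varepsilon^2}\Big\},$$

with the convention $1/0=\infty$.

## 3 The Mean–Variance Elimination Algorithm

We begin with a learner that is told $\rho$, and study its regret on a fixed instance as $\rho$ varies.

### 3.1 The Algorithm

The algorithm builds on phased elimination [9, 4], which was applied to a different mean–variance regret in [15]. It maintains a set $A$ of active arms and estimates $\widehat{\mathrm{MV}}_i^\rho=\hat\sigma_i^2-\rho\hat\mu_i$ of accuracy $\delta$. Before improving the accuracy, it compares the exploration risk of doing so with the loss from stopping.

Let $s(\delta)=\lceil24\Lambda/\delta^2\rceil$ and $M=\lceil4\Lambda\rceil+1$. Figure 1 is written for an interval $J$, so that it also serves in Section 4. The algorithm *MV-Elim* is the case $J=\{\rho\}$, in which step 3 never applies.

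> **Input:** a closed interval $J\subseteq[0,1]$. Throughout, $\hat\rho$ denotes the midpoint of the current $J$.
>
> Set $A=\{1,\dots,K\}$, $\delta=1$, $\hat\mu_i=1/2$ and $\hat\sigma_i^2=0$. Repeat until the horizon is reached:
>
> 1. **Eliminate.** Keep $i\in A$ only if $\widehat{\mathrm{MV}}_i^\rho\le\min_{j\in A}\widehat{\mathrm{MV}}_j^\rho+2\delta$ for some $\rho\in J$. Then set
> $$w=\max_{i\in A}\hat\mu_i-\min_{i\in A}\hat\mu_i+2\delta,\qquad \kappa=|A|\,s(\delta/2)\,w^2/n .$$
> 2. **Hand over.** If $w^2\le\sqrt{K/n}$, run *MOSS* on $A$ at tolerance $\hat\rho$ until the end.
> 3. **Split.** If $25M^2\delta\le|J|\,w$, split $(J,A)$ as in Section 4 and return to step 1.
> 4. **Commit.** If $\kappa\ge\delta$, pull an arm of $A$ minimizing $\widehat{\mathrm{MV}}^{\hat\rho}_i$ until the end.
> 5. **Refine.** Pull each arm of $A$ until it has $s(\delta/2)$ samples. Recompute the empirical means and variances, and halve $\delta$.
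>
> **Output:** the final value of $\hat\rho$.

*Figure 1: MV-Elim (when $J$ is a point) and MV-Zoom (when $J=I$).*

Step 2 uses the risk-neutral algorithm *MOSS*. With $k$ arms, rewards in $[0,1]$ and a known horizon $N$, its expected cumulative pseudo-regret is at most $49\sqrt{kN}$ [1]. We simulate one of its rounds by drawing two fresh samples $X,X'$ from the requested arm. We return the loss $(X-X')^2/2-\hat\rho X$, affinely rescaled to a reward in $[0,1]$. This loss has mean $\mathrm{MV}_i^{\hat\rho}$. A leftover round is spent on any arm of $A$.

### 3.2 Theoretical Analysis

Exploration is expensive when many nearly optimal arms have widely spread means. The next lemma shows that this can happen for only a few tolerances. Let $N_\eta(\rho)$ be the number of arms with $\Delta_i(\rho)\le\eta$, and let $D_\eta(\rho)$ be the diameter of their means.

**Lemma 2.** *For every instance and every $\eta>0$, with $\ell=1+\max\{0,\log(1/\eta)\}$,*

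$$\int_0^1D_\eta(\rho)^2\,d\rho\le16\,\eta\,\ell,\qquad \int_0^1N_\eta(\rho)D_\eta(\rho)\,d\rho\le8K\eta\,\ell .$$

**Theorem 1.** *For every instance and horizon there is a function $\phi\ge0$ on $[0,1]$ such that MV-Elim, run with tolerance $\rho$, satisfies*

$$\mathbb E\big[\widetilde{\mathcal R}_n^\rho\big]\le C\sqrt{K/n}+\phi(\rho),\qquad \sup_\rho\phi(\rho)\le C\Lambda^4\beta,\qquad \int_0^1\phi(\rho)\,d\rho\le C\Lambda^4\beta^2 .$$

**Remark 1 (the bound).** The excess over the risk-neutral rate can be of order $\beta$ at a given tolerance, but its integral is only of order $\beta^2$. By Markov's inequality, the regret is $O(\sqrt{K/n})$ outside a set of tolerances of measure $O(\Lambda^4(K/n)^{1/6})$. No assumption is made on the gaps.

**Remark 2 (random tolerance).** If the learner draws $\rho$ uniformly from $I$ and runs *MV-Elim*, its expected frontier regret is at most $C\sqrt{K/n}+C\Lambda^4\min\{\beta,\beta^2/\varepsilon\}$.

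## 4 The Frontier Zooming Algorithm

A random tolerance occasionally lands next to a tie. Drawing a new one at that point is unsafe: if the new optimal arm has a distant mean, all the pulls made so far become exploration risk. The algorithm *MV-Zoom* instead chooses its tolerance gradually, through nested intervals and nested sets of arms. It runs Figure 1 with $J=I$ and the following split.

Let $\hat D=w-2\delta$ be the diameter of the empirical means in $A$. Divide the middle third of their range into $M$ equal cells. Choose a cell $[a,b]$ whose interior contains the empirical means of at most $|A|/M$ arms, and let $z$ be its midpoint. Let $\rho^\dagger\in\mathbb R$ solve

$$\min_{i\in A:\ \hat\mu_i\le z}\widehat{\mathrm{MV}}_i^{\rho^\dagger}=\min_{i\in A:\ \hat\mu_i>z}\widehat{\mathrm{MV}}_i^{\rho^\dagger}.$$

The solution exists and is unique, because the difference of the two sides increases continuously and strictly from $-\infty$ to $\infty$. With $r=|J|/(2M)$, define

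$$\begin{aligned}
J_-&=J\cap(-\infty,\rho^\dagger-r], & A_-&=\{i\in A:\hat\mu_i<b\},\\
J_+&=J\cap[\rho^\dagger+r,\infty), & A_+&=\{i\in A:\hat\mu_i>a\}.
\end{aligned}$$

The algorithm continues with the pair $(J_\pm,A_\pm)$ that has the larger ratio $|J_\pm|/|A_\pm|$. It thus moves to the part of the frontier that offers more freedom in $\rho$ per arm. Both $A_-$ and $A_+$ are nonempty proper subsets of $A$, so only finitely many splits occur.

**Theorem 2.** *For $\varepsilon>0$, on every instance, MV-Zoom satisfies*

$$\mathbb E\big[\widetilde{\mathcal R}_n^{\hat\rho}\big]\le C\sqrt{\frac Kn}+C\Lambda^{10}\frac{K^2}{n\varepsilon^2}.$$

*If any two means differ by at least $\gamma>(K/n)^{1/4}$, it also satisfies*

$$\mathbb E\big[\widetilde{\mathcal R}_n^{\hat\rho}\big]\le\frac{C\Lambda^6}{n}\Big(\frac{K^2}{\varepsilon^2}+\frac K{\varepsilon\gamma}\Big).$$

**Remark 1 (separated means).** The second bound holds whatever the variances are, and the algorithm does not need to know $\gamma$. For $\varepsilon=0$, two arms whose means differ by $1/64$ already force a regret of order $n^{-1/3}$ (Appendix D). On the same class of instances, any fixed $\varepsilon>0$ reduces the worst-case regret to $1/n$ times a power of $\log n$.

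## 5 Lower Bound and Minimax Rates

An instance that is hard for the frontier regret must be hard along the whole arc, since the learner may choose where to settle.

**Theorem 3.** *For every $n$, $K$ and $I$ there is a prior on instances under which every algorithm satisfies*

$$\mathbb E\big[\widetilde{\mathcal R}_n^I\big]\ge c\big(\sqrt{K/n}+\Psi\big).$$

The construction places the arms in $L$ blocks along a parabola whose slopes sweep $I$, and hides one slightly better arm in each block. Ignoring these arms costs about $\varepsilon/L^2$. Finding one costs about $KL/(n\varepsilon^2)$ in exploration risk. The three terms of $\Psi$ correspond to $L=1$, to the value of $L$ that balances these costs, and to the largest possible value $L\approx K/2$.

We can now compare a learner that chooses its tolerance with one that is assigned a random tolerance. Define

$$V^{\rm choose}=\inf_{\mathcal A}\sup_\nu\mathbb E\big[\widetilde{\mathcal R}_n^I(\mathcal A)\big],\qquad V^{\rm random}=\inf_{(\mathcal A_\rho)}\sup_\nu\frac1\varepsilon\int_I\mathbb E\big[\widetilde{\mathcal R}_n^\rho(\mathcal A_\rho)\big]\,d\rho,$$

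where the second quantity requires $\varepsilon>0$.

**Corollary 1.** *With $\Psi'=\min\{\beta,\beta^2/\varepsilon\}$,*

$$c\big(\sqrt{K/n}+\Psi\big)\le V^{\rm choose}\le C\big(\sqrt{K/n}+\Lambda^{10}\Psi\big),$$

$$c\big(\sqrt{K/n}+\Psi'\big)\le V^{\rm random}\le C\big(\sqrt{K/n}+\Lambda^{4}\Psi'\big).$$

By Lemma 1, the upper bounds also hold for the true regret. So do the lower bounds, whenever they exceed a sufficiently large multiple of $\sqrt{\log(2K)/n}$.

**Remark 1 (the regimes).** For $K\le n^{1/7}$ there are four regimes, up to logarithmic factors.

| Length of the interval | $V^{\rm choose}$ |
|---|---|
| $\varepsilon\le(K/n)^{1/3}$ | $(K/n)^{1/3}$ |
| $(K/n)^{1/3}\le\varepsilon\le(K^4/n)^{1/3}$ | $(K/n)^{2/3}/\varepsilon$ |
| $(K^4/n)^{1/3}\le\varepsilon\le(K^3/n)^{1/4}$ | $K^2/(n\varepsilon^2)$ |
| $\varepsilon\ge(K^3/n)^{1/4}$ | $\sqrt{K/n}$ |

For larger $K$ the third regime disappears, and the second extends to $\varepsilon=(K/n)^{1/6}$.

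**Remark 2 (the critical precision).** Let

$$\varepsilon^*=\min\big\{(K/n)^{1/6},\ (K^3/n)^{1/4}\big\}.$$

If $\varepsilon\ge\Lambda^5\varepsilon^*$, then $V^{\rm choose}=\Theta(\sqrt{K/n})$. This is the risk-neutral minimax rate, with no logarithmic loss. If $\varepsilon=o(\varepsilon^*)$ and $K=o(n)$, the regret is of strictly larger order. This answers the question of the introduction.

## 6 Discussion

Two arms are enough to see why imprecision helps. Suppose their means differ by $\Gamma$. The difference of their mean–variances is affine in $\rho$ with slope $\pm\Gamma$, so at one end of $I$ its absolute value is at least $\varepsilon\Gamma/2$. Detecting such a gap takes about $(\varepsilon\Gamma)^{-2}$ pulls, and each pull adds about $\Gamma^2$ to the cumulative variance. The product $\varepsilon^{-2}$ does not depend on $\Gamma$. The difference in means that makes exploration costly also makes the tie easy to break.

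The learner must nevertheless be designed to use this freedom. On two deterministic arms with rewards 0 and 1, *MV-LCB* with $\rho=0$ divides its pulls evenly, and *ExpExp* spends a fraction of order $n^{-1/3}$ on the arm it discards. Their exploration risks are about $1/4$ and of order $n^{-1/3}$, respectively. Evaluating them at another tolerance leaves these terms unchanged.

Finally, choosing the tolerance is more valuable than randomizing it only when the arms are few. With two arms, the risk-neutral rate returns at $\varepsilon\approx n^{-1/4}$ if the learner chooses, and at $\varepsilon\approx n^{-1/6}$ if the tolerance is random. For $K\ge n^{1/7}$ the two minimax regrets agree up to logarithmic factors.

## 7 Conclusions

The gap between mean–variance and risk-neutral bandits depends on the precision with which the risk tolerance is specified. We determined this dependence up to logarithmic factors. Several questions remain.

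**Logarithmic factors.** We did not optimize the powers of $\Lambda$. Most of those in Theorem 2 come from the small losses at successive splits. The exact order of $V^{\rm choose}$ in the intermediate regimes is open.

**Other measures of risk.** Lemma 2 relies on the fact that arms which are costly to mix have different means. This fails for the mean absolute deviation about the median, and hence for the conditional value at risk at level $1/2$. Take an arm equal to $1/4$ with probability $2/3$ and to $1$ otherwise, together with its mirror image about $1/2$. The two arms have the same mean and the same deviation, so they are tied for every tolerance. Mixing them in proportions $q$ and $1-q$ nevertheless raises the deviation by $\min\{q,1-q\}/6$. It would be interesting to identify the preference parameters whose imprecision removes exploration risk for such criteria.

## A The Regret

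### A.1 The True Regret

*Proof (Lemma 1).* A distribution with first two moments $m_1,m_2$ has mean–variance $m_2-m_1^2-\rho m_1$. For distributions on $[0,1]$ and $\rho\in[0,1]$, it follows that

$$|\mathrm{MV}^\rho-\mathrm{MV}'^\rho|\le|m_2-m_2'|+3|m_1-m_1'|. \tag{2}$$

Each of the first two empirical moments of $Z_1,\dots,Z_n$ differs from the corresponding moment of $\sum_ip_i\nu_i$ by an average of $n$ martingale differences. These have conditional variance at most $1/4$, so each error has expected absolute value at most $1/(2\sqrt n)$.

For the benchmark, take $n$ samples from every arm. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables, the largest error over the $K$ arms in either moment has expectation at most $\sqrt{\log(2K)/(2n)}$.

By (2), the total is at most $2/\sqrt n+4\sqrt{\log(2K)/(2n)}\le5\sqrt{\log(2K)/n}$. ∎

### A.2 The Regret of the Algorithm in Figure 1

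Let $\mathcal E$ be the event that, for every arm and every $s\le n$, the first two empirical moments of its first $s$ samples are within $\sqrt{3\Lambda/(2s)}$ of their expectations. Hoeffding's inequality and a union bound give

$$\mathbb P(\mathcal E^c)\le4Kn\,e^{-3\Lambda}\le\frac1{2n}.$$

Since the pseudo-regret is at most 2, the event $\mathcal E^c$ contributes at most $1/n$ to its expectation.

Every accuracy reached by the algorithm satisfies $\delta=1$ or $s(\delta)\le n$. Hence $\delta\ge n^{-1/2}$, and there are at most $C\Lambda$ refinements. We will also use $s(\delta/2)\le97\Lambda/\delta^2$.

Write $D(A)$ for the diameter of the true means of the arms in $A$. Set $G=4$ for *MV-Elim* and $G=4+25M^2$ for *MV-Zoom*.

**Lemma 3.** *On $\mathcal E$, the following hold throughout the loop.*

1. *For $i\in A$ and $\rho\in[0,1]$, both $|\hat\mu_i-\mu_i|$ and $|\widehat{\mathrm{MV}}_i^\rho-\mathrm{MV}_i^\rho|$ are at most $\delta$. In particular, $D(A)\le w\le D(A)+4\delta$ after step 1.*
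2. *The set $A$ contains every arm that is optimal for some $\rho\in J$.*
3. *Whenever step 4 is reached, $\Delta_i(\rho)\le G\delta$ for all $i\in A$ and $\rho\in J$.*

*Proof.* Claim 1 holds for the initial estimates. After $s(\delta)$ samples, the errors in the moments are at most $\delta/4$, and (2) applies.

By claim 1, an arm that is optimal at $\rho$ is within $2\delta$ of the empirical minimum at $\rho$. Elimination therefore preserves claim 2.

Consider a split. Take $\rho\in J_-$ and $i\in A\setminus A_-$, so that $\hat\mu_i-z\ge\hat D/(6M)$. By the definition of $\rho^\dagger$, some empirical minimizer $j$ at $\rho^\dagger$ has $\hat\mu_j\le z$. Hence

$$\widehat{\mathrm{MV}}_i^\rho-\widehat{\mathrm{MV}}_j^\rho\ \ge\ (\rho^\dagger-\rho)(\hat\mu_i-\hat\mu_j)\ \ge\ \frac{|J|\hat D}{12M^2}\ >\ 2\delta .$$

The last inequality uses the condition $25M^2\delta\le|J|w$. Since $M\ge7$ and $|J|\le1$, that condition also gives $\delta\le w/1000$, and so $\hat D>24w/25$. Thus $i$ is not optimal at $\rho$. The argument for $J_+$ is symmetric, which proves claim 2.

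After step 1, each $i\in A$ has $\Delta_i(\rho')\le4\delta$ for some $\rho'\in J$. Let $\rho\in J$, and let $j\in A$ be optimal at $\rho$. Then

$$\Delta_i(\rho)\le\mathrm{MV}_i^{\rho'}-\mathrm{MV}_j^{\rho'}+|\rho-\rho'|\,|\mu_i-\mu_j|\le4\delta+|J|w .$$

At step 4 we have $|J|w<25M^2\delta$, and $|J|=0$ for *MV-Elim*. This proves claim 3. ∎

Let $Q$ be the largest value of $\min\{\kappa,\delta\}$ over all visits to step 4, with $Q=0$ if there are none.

**Lemma 4.** *Both algorithms satisfy*

$$\mathbb E\big[\widetilde{\mathcal R}_n^{\hat\rho}\big]\le C\sqrt{K/n}+CG^2\Lambda\,\mathbb E\big[Q\,\mathbb I\{\mathcal E\}\big].$$

*Proof.* Let $j$ be the committed arm if the algorithm commits, and otherwise any arm of the last active set. The active sets are nested, so all of them contain $j$. Likewise, all the intervals $J$ contain the final $\hat\rho$. A variance is at most the second moment about any point, so

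$$\widetilde{\mathcal R}_n^{\hat\rho}\le\frac1n\sum_{t=1}^n\Big[\Delta_{I_t}(\hat\rho)+(\mu_{I_t}-\mu_j)^2\Big]. \tag{3}$$

We bound the contributions to (3) on $\mathcal E$.

*Commitment.* The committed arm has gap at most $2\delta$, and $\delta\le Q$ because $\kappa\ge\delta$. The contribution is at most $2Q$.

*Refinements.* A refinement started at accuracy $\delta$ makes $P\le|A|s(\delta/2)$ pulls, even if the horizon interrupts it. It has $\kappa<\delta$, hence $\kappa\le Q$. By Lemma 3, its contribution is at most

$$\frac{Pw^2}n+\frac{PG\delta}n\le Q+\frac{PG\delta}n. \tag{4}$$

Since $w^2>\sqrt{K/n}$ at this step,

$$\frac{P\delta}n\le\min\Big\{\frac{97K\Lambda}{n\delta},\ \delta Q\sqrt{n/K}\Big\}.$$

The sum of $\min\{u/\delta,v\delta\}$ over dyadic $\delta$ is at most $4\sqrt{uv}$. All refinements together therefore contribute at most

$$C\Lambda Q+4G\sqrt{97\Lambda Q\sqrt{K/n}}\ \le\ \sqrt{K/n}+CG^2\Lambda Q .$$

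*Hand-over.* The squared terms contribute at most $w^2\le\sqrt{K/n}$. On $\mathcal E$, the gap terms equal the pseudo-regret with respect to the best arm of $A$. That pseudo-regret is nonnegative on every outcome, so we may drop the indicator of $\mathcal E$ when bounding its expectation. Conditionally on the history at hand-over, the guarantee for *MOSS* bounds its contribution by $C\sqrt{K/n}$.

Adding these terms and the contribution of $\mathcal E^c$ proves the lemma. ∎

## B *MV-Elim* Theoretical Analysis

*Proof (Lemma 2).* We extend the gaps to all $\rho\in\mathbb R$. Let $m(\rho)$ be the largest mean of an arm optimal at $\rho$. This function is nondecreasing and takes values in $[0,1]$.

For the first inequality, we compare an approximate minimizer with exact minimizers at nearby parameters, in the spirit of [6]. Suppose that $\Delta_i(\rho)\le\eta$ and that $j$ is optimal at $\rho+h$, where $h>0$. Then

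$$h(\mu_i-\mu_j)\le\mathrm{MV}_i^\rho-\mathrm{MV}_j^\rho\le\eta .$$

Together with the symmetric inequality at $\rho-h$, this yields

$$D_\eta(\rho)\le m(\rho+h)-m(\rho-h)+2\eta/h .$$

Take $h=4\eta/u$. If $D_\eta(\rho)>u$, then $m(\rho+h)-m(\rho-h)>u/2$. The latter difference integrates over $\mathbb R$ to at most $2h$. Thus $\{D_\eta>u\}$ has measure at most $16\eta/u^2$, and

$$\int_0^1D_\eta^2\,d\rho\le\int_0^12u\min\{1,16\eta/u^2\}\,du\le16\eta\ell .$$

For the second inequality, fix an arm $i$. Since $\Delta_i$ is convex, the set $H_i=\{\rho:\Delta_i(\rho)\le\eta\}$ is an interval.

Suppose that $\rho\in H_i$ and $D_\eta(\rho)>u$. Then some arm $j$ has $\Delta_j(\rho)\le\eta$ and $|\mu_j-\mu_i|>u/2$. Moving $\rho$ by $4\eta/u$ in the direction that favours $j$ makes $\mathrm{MV}_i-\mathrm{MV}_j$ larger than $-\eta+2\eta=\eta$. The new tolerance is therefore outside $H_i$, so $\rho$ lies within $4\eta/u$ of an endpoint of $H_i$.

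Such points of $H_i$ have total measure at most $8\eta/u$. Consequently,

$$\int_0^1\mathbb I\{\rho\in H_i\}D_\eta(\rho)\,d\rho\le\int_0^1\min\{1,8\eta/u\}\,du\le8\eta\ell .$$

Summing over $i$ completes the proof. ∎

*Proof (Theorem 1).* Work on $\mathcal E$ and consider a visit to step 4 at accuracy $\delta$. Write $N=N_{4\delta}(\rho)$ and $D=D_{4\delta}(\rho)$. Lemma 3 gives $|A|\le N$ and $w\le D+4\delta$, so

$$\kappa\le\frac{C\Lambda ND^2}{n\delta^2}+\frac{C\Lambda K}n .$$

Using $\min\{u+v,\delta\}\le u^{2/3}\delta^{1/3}+v$, we obtain

$$\min\{\kappa,\delta\}\le Cq_\delta(\rho)+\frac{C\Lambda K}n,\qquad q_\delta(\rho)=\Big(\frac\Lambda n\Big)^{2/3}\frac{(ND)^{2/3}(D^2)^{1/3}}\delta .$$

By Hölder's inequality and Lemma 2 with $\eta=4\delta\ge4n^{-1/2}$,

$$\int_0^1q_\delta(\rho)\,d\rho\le C\Big(\frac\Lambda n\Big)^{2/3}\frac{(K\delta\Lambda)^{2/3}(\delta\Lambda)^{1/3}}\delta=C\Lambda^{5/3}\beta^2 .$$

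Since $w\le3$, we also have $\min\{\kappa,\delta\}\le\kappa^{1/3}\delta^{2/3}\le C\Lambda^{1/3}\beta$. Hence $Q$ is bounded on $\mathcal E$ by the deterministic function

$$\bar Q(\rho)=C\min\Big\{\Lambda^{1/3}\beta,\ \frac{\Lambda K}n+\sum_\delta q_\delta(\rho)\Big\},$$

where the sum runs over the at most $C\Lambda$ dyadic values in $[n^{-1/2},1]$. Its integral is at most $C\Lambda^{8/3}\beta^2$. Lemma 4 with $G=4$ proves the theorem, with $\phi=C\Lambda\bar Q$. ∎

## C *MV-Zoom* Theoretical Analysis

*Proof (Theorem 2).* Work on $\mathcal E$.

*The number of splits.* At a split we have $\delta\le w/1000$, so $D(A)\ge0.99w$. Either new set has true diameter at most $\frac23\hat D+2\delta\le0.67w$. Thus each split multiplies $D(A)$ by at most $0.7$, and no other step increases it. A split also requires $w>n^{-1/4}$, since step 2 did not apply. The $k$-th split can therefore occur only if $0.7^{k-1}\ge0.99n^{-1/4}$. It follows that there are at most $2\Lambda$ splits.

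*The length of the interval per arm.* By construction,

$$|J_-|+|J_+|\ge(1-1/M)|J|,\qquad |A_-|+|A_+|\le(1+1/M)|A|.$$

The chosen pair thus reduces $|J|/|A|$ by a factor of at most $(M+1)/(M-1)\le1+1/(2\Lambda)$. Elimination can only increase this ratio. At all times, therefore,

$$\frac{|J|}{|A|}\ge\frac\varepsilon{eK}. \tag{5}$$

*The first bound.* At step 4 we have $w/\delta<25M^2/|J|$. By (5),

$$\kappa\le\frac{97\Lambda|A|}n\cdot\frac{(25M^2)^2}{|J|^2}\le\frac{C\Lambda^5K^2}{n\varepsilon^2|A|}.$$

Hence $Q\le C\Lambda^5K^2/(n\varepsilon^2)$. Lemma 4 with $G\le C\Lambda^2$ gives the first bound.

*The second bound.* Pulls made while $|A|=1$ contribute nothing to (3), by claim 2 of Lemma 3. When $|A|\ge2$ we have $w\ge\gamma>(K/n)^{1/4}$, so no hand-over occurs. For a refinement with $|A|\ge2$, inequality (5) gives

$$\frac{PG\delta}n\le\frac{97G\Lambda|A|}{n\delta}\le\frac{97G\Lambda\cdot25M^2|A|}{n|J|w}\le\frac{C\Lambda^5K}{n\varepsilon\gamma}.$$

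Sum (4) over the at most $C\Lambda$ refinements. Then add $2Q$ for a possible commitment and $1/n$ for $\mathcal E^c$. ∎

## D The Lower Bound

*Proof (Theorem 3).* For $\mu\in[\frac12,\frac{17}{32}]$ and $v\in[\frac3{32},\frac5{32}]$, let $\nu(\mu,v)$ be the distribution on $\{0,\frac12,1\}$ with mean $\mu$ and variance $v$. With $y=4(\mu-\mu^2-v)$, its three probabilities are

$$1-\mu-y/2,\qquad y,\qquad \mu-y/2,$$

and each is at least $1/8$. Lowering $v$ by $\Delta$ changes them by $-2\Delta$, $4\Delta$ and $-2\Delta$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}\big(\nu(\mu,v)\,\|\,\nu(\mu,v-\Delta)\big)\le192\Delta^2 .$$

*Change of measure.* We use the argument of [2]. Start from a base instance and draw a random set of *good* arms, in which each arm is included with probability at most $\pi$. Lower the variance of every good arm by $\Delta$.

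Let $\mathbb P$ be the resulting joint law of the good set and $I_1,\dots,I_B$. Let $\mathbb P_0$ be their law when the variances are left unchanged. Under $\mathbb P_0$ the pulls are independent of the good set. Since $I_1,\dots,I_B$ depend on only $B-1$ rewards, the chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le192\Delta^2\pi(B-1).$$

By Pinsker's inequality,

$$\mathrm{TV}(\mathbb P_0,\mathbb P)\le\frac14\qquad\text{for}\qquad B=\min\Big\{n,\ \Big\lceil\frac1{1536\,\pi\Delta^2}\Big\rceil\Big\}. \tag{6}$$

*The term $\sqrt{K/n}$.* Give all arms the base distribution $\nu(\frac12,\frac18)$, and choose one good arm uniformly. Take $\pi=1/K$ and $\Delta=\sqrt{K/n}/40$, so that $B=n$. By (6), each pull is good with probability at most $1/K+1/4\le3/4$. Every other arm has gap $\Delta$ at every tolerance. The expected frontier regret is thus at least $\Delta/4$.

*The term $\Psi$.* Enlarging $I$ can only decrease the frontier regret, and $\Psi=\beta$ for all $\varepsilon\le\beta$. We may therefore assume that $\varepsilon\ge\beta$. Set

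$$L=\min\{\lfloor\varepsilon/\beta\rfloor,\lfloor K/2\rfloor\},\qquad h=\frac1{64L},\qquad \Delta=\frac\varepsilon{32L^2}.$$

Create $2L$ *levels*, each containing $\lfloor K/(2L)\rfloor$ arms. At level $k$, with $u=kh\in[0,\frac1{32}]$, the base distribution has

$$\text{mean}\quad\tfrac12+u,\qquad\qquad\text{variance}\quad\tfrac18+\rho_-u+16\varepsilon u^2 .$$

These variances lie in $[\frac18,\frac5{32}]$, and $\Delta\le\frac1{32}$, so all the distributions are admissible.

Group levels $2j-1$ and $2j$ into block $j$. In each block, choose one good arm uniformly and independently. Any leftover arms are placed at level 1 and are never good. We may take $\pi=2L/K$, and then (6) holds with

$$B=\min\big\{n,\ \lceil KL^3/(3\varepsilon^2)\rceil\big\}.$$

We first show that every arm which is not good has a gap at every $\rho\in I$. Up to a constant depending only on $\rho$, the base mean–variance at position $u$ equals

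$$16\varepsilon(u-u_\rho)^2,\qquad u_\rho=\frac{\rho-\rho_-}{32\varepsilon}\in\Big[0,\frac1{32}\Big].$$

Some block has both of its levels within $2h$ of $u_\rho$. On this scale, its good arm has mean–variance at most $64\varepsilon h^2-\Delta=-\Delta/2$. Every arm that is not good has a nonnegative value, and hence a gap of at least $\Delta/2$.

Call a level *barren* if it contains no good arm, and let $q$ be the fraction of all pulls made at barren levels. The means of barren and non-barren levels differ by at least $h$. From (1), simultaneously for all $\rho\in I$,

$$\widetilde{\mathcal R}_n^\rho\ \ge\ \frac{q\Delta}2+q(1-q)h^2\ \ge\ \min\Big\{\frac\Delta4,\ \frac{qh^2}2\Big\}.$$

Let $Y\in[0,1]$ be the fraction of the first $B$ pulls made at barren levels, so that $q\ge YB/n$. Each level is barren with probability $1/2$. Thus $\mathbb E_0[Y]=1/2$, and (6) gives $\mathbb E[Y]\ge1/4$. It follows that

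$$\mathbb E\big[\widetilde{\mathcal R}_n^I\big]\ \ge\ \frac14\min\Big\{\frac\Delta4,\ \frac{Bh^2}{2n}\Big\}\ \ge\ c\min\Big\{\frac\varepsilon{L^2},\ \frac{KL}{n\varepsilon^2}\Big\}.$$

Since $L\le\varepsilon/\beta$, the second term is the smaller one. Since also $L\ge\frac13\min\{\varepsilon/\beta,K\}$, that term is at least

$$\frac13\min\Big\{\frac{\beta^2}\varepsilon,\ \frac{K^2}{n\varepsilon^2}\Big\}=\frac\Psi3 .$$

Taking whichever of the two priors gives the larger bound proves the theorem. ∎

*Proof (Corollary 1).* Averaging Theorem 1 over $I$ gives the upper bound on $V^{\rm random}$. It also bounds $V^{\rm choose}$, because the learner can draw $\rho$ itself. Taking the better of this bound and Theorem 2 gives the upper bound on $V^{\rm choose}$. For $\varepsilon=0$, use Theorem 1 directly.

The lower bound on $V^{\rm choose}$ is Theorem 3. The prior in that theorem does not depend on the algorithm, so we may apply it to each $\mathcal A_\rho$ and average over $\rho$. This gives $V^{\rm random}\ge c(\sqrt{K/n}+\Psi)$, which suffices when $\varepsilon\le\beta$.

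When $\varepsilon>\beta$, use in addition the prior for a subinterval of $I$ of length $\beta$. For every $\rho$ in that subinterval, $\mathcal A_\rho$ has expected pseudo-regret at least $c\beta$ under this prior. These tolerances form a fraction $\beta/\varepsilon$ of $I$, so $V^{\rm random}\ge c\beta^2/\varepsilon$. ∎
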